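# Differentially Private Sampling versus Distribution Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A private sampler receives $n$ independent observations from an unknown distribution $P$ in a class $\mathcal C$ and, subject to differential privacy, outputs one observation distributed approximately as $P$. This task can be quadratically cheaper than learning. We ask whether it can be cheaper than *testing*, and determine the largest possible gaps up to logarithmic factors. For every class on a finite universe, a private sampler with $n$ observations yields an identity tester with $O(n^{4/3}\log n)$ observations and a closeness tester with $O(n^{3/2})$ observations. Neither bound depends on the size of the universe or of the class. Both exponents are optimal, even for nonprivate testers and for samplers with inverse-polynomial error. In particular, there is a class of mixtures of two product distributions that can be sampled privately with $\tilde O(d^{3/4})$ observations, although $\Omega(d)$ are needed just to notice that the data are not uniform.

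## 1 Introduction

Raskhodnikova, Sivakumar, Smith, and Swanberg [RSSS21] introduced private sampling as a minimal form of synthetic data generation. The algorithm sees a sensitive dataset and has to produce only one realistic record.

**Definition 1.1 (Sampling [RSSS21]).** A *sampler* is a randomized algorithm $\mathcal A:\mathcal U^n\to\mathcal U$. Let $Q_P$ be the distribution of its output on a dataset drawn from $P^{\otimes n}$. The sampler is *$\alpha$-accurate* on a class $\mathcal C$ if $d_{TV}(Q_P,P)\le\alpha$ for all $P\in\mathcal C$.

Work on private sampling has measured its cost against that of learning $P$. The other standard relaxation of learning is testing, in which the algorithm outputs a single bit.

**Definition 1.2 (Testing).** Fix a class $\mathcal C$ and a distance $\gamma>0$.

- An *identity tester* for a known distribution $P_0$ gets observations from $P$. It accepts if $P=P_0$, and rejects if $P\in\mathcal C$ and $d_{TV}(P,P_0)\ge\gamma$.
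- A *closeness tester* gets observations from $P,P'\in\mathcal C$. It accepts if $P=P'$, and rejects if $d_{TV}(P,P')\ge\gamma$.

Each guarantee must hold with probability at least $2/3$. Testers need not be private.

For all three classes studied in [RSSS21], private sampling is at least as expensive as testing. Fix the privacy and accuracy parameters and ignore logarithms. For distributions on $[k]$, private sampling needs $k$ observations, while identity and closeness testing need $\sqrt k$ and $k^{2/3}$ (see [Can20]). For product distributions on $d$ bits, the three numbers are $d$, $\sqrt d$, and $d^{3/4}$ [CDKS17]. When the biases are bounded away from 0 and 1, all three are $\sqrt d$.

This suggests a question. *If there is enough data to generate a record from $P$ privately, is there always enough to tell $P$ apart from other distributions? If not, how much more can be needed?*

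**Differential privacy.** Call two datasets *neighbors* if they agree in all but at most one record.

**Definition 1.3 ([DMNS06, DKMMN06]).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(\mathbf x)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathbf x')\in E]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and all sets $E$.

### 1.1 Our Results

Private sampling can be polynomially cheaper than testing. The largest gap has exponent $3/2$ for closeness and $4/3$ for identity.

**Table 1.** Observations needed to test a class that has a private sampler with dataset size $n$. Here $\varepsilon$ and $\gamma$ are constant, and $\alpha,\delta$ are sufficiently small inverse polynomials in $n$.

| | By learning (Section 1.3) | Enough for every class | Needed for some class |
|---|---|---|---|
| Closeness | $\tilde O(n^2)$ | $O(n^{3/2})$, Theorem 1.4 | $\Omega(n^{3/2}/\log^{3/2}n)$, Theorem 1.5 |
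| Identity | $\tilde O(n^2)$ | $O(n^{4/3}\log n)$, Theorem 1.6 | $\Omega(n^{4/3}/\log^{2/3}n)$, Theorem 1.7 |

All universes are finite, and all hidden constants are absolute. We start with closeness.

**Theorem 1.4.** *Let $\gamma\in(0,\frac12]$, $\varepsilon\le1$, $\alpha\le\gamma/8$, and $\delta\le\gamma/(16n)$. Suppose some $(\varepsilon,\delta)$-DP sampler is $\alpha$-accurate on $\mathcal C$ for datasets of size $n$. Then $\mathcal C$ has a closeness tester with distance $\gamma$ that uses $O(n^{3/2}/\gamma^2)$ observations.*

**Theorem 1.5.** *For all sufficiently large $d$, there is a class of distributions on strings of $\mathrm{poly}(d)$ bits with the following properties.*

1. *For all $\varepsilon\in(0,1]$ and $\alpha,\delta\in(0,\frac12]$, it has an $\alpha$-accurate $(\varepsilon,\delta)$-DP sampler with $n=O\big(d\sqrt{\log(1/\delta)}/\varepsilon+d\log(d/\alpha)\big)$.*
2. *Every closeness tester with distance $1/2$ needs $\Omega(d^{3/2})$ observations.*

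When one of the two distributions is known, the exponent drops.

**Theorem 1.6.** *Under the hypotheses of Theorem 1.4, for every distribution $P_0$, the class $\mathcal C$ has an identity tester with distance $\gamma$ that uses $O(n^{4/3}\log(n/\gamma)/\gamma^2)$ observations.*

**Theorem 1.7.** *For all $d\ge256$, there is a class of mixtures of two product distributions on $\{\pm1\}^{2d}$, containing the uniform distribution, with the following properties.*

1. *For all $\varepsilon\in(0,1]$ and $\alpha,\delta\in(0,\frac12]$, it has an $\alpha$-accurate $(\varepsilon,\delta)$-DP sampler with $n=O\big(d^{3/4}\sqrt{\log(1/\delta)}/\varepsilon+\sqrt d\log(d/\alpha)\big)$.*
2. *Every identity tester for the uniform distribution with distance $1/2$ needs $\Omega(d)$ observations.*

For constant $\gamma$, the condition on $\delta$ in Theorems 1.4 and 1.6 is optimal up to a constant factor. Indeed, outputting a random input record is $(0,1/n)$-DP and perfectly accurate on every class.

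**Implications.** Every testing lower bound now gives a lower bound for private sampling. If closeness and identity testing at constant distance need $T_{\rm cl}$ and $T_{\rm id}$ observations, then every sampler as in Theorem 1.4 needs
$$n=\Omega\big(T_{\rm cl}^{2/3}\big)\qquad\text{and}\qquad n=\tilde\Omega\big(T_{\rm id}^{3/4}\big).$$
Applying this requires no argument about privacy. For example, uniformity testing for balanced tree-structured Bayesian networks on $d$ bits, with an unknown tree, needs $\Omega(d)$ observations [CDKS17, Theorem 2.4]. Private sampling from this class with small constant error therefore needs $\tilde\Omega(d^{3/4})$. Likewise, the class in Theorem 1.7 has private sampling complexity $\tilde\Theta(d^{3/4})$.

The separations show that a curator may be able to generate a correct record without being able to detect the structure it reproduces. In Theorem 1.7, the sampler's output is far from uniform. Yet no test applied to its entire input can reliably rule out that the input is uniform.

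**Open questions.** Our testers use the sampler's output probabilities and are not computationally efficient. We have not optimized the dependence on $\varepsilon$ or $\gamma$, and logarithmic gaps remain in Table 1. We prove the separations only for $\delta>0$.

### 1.2 An Overview of Our Proofs and Techniques

**Closeness testing.** If $P$ and $P'$ are far apart, then so are $Q_P$ and $Q_{P'}$. Switch the $n$ input records from $P$ to $P'$ one at a time. An average switch moves the output distribution by $\Omega(1/n)$.

We view the output as a function of the switched record and use its likelihood ratios as features of that record. This gives a kernel under which $P$ and $P'$ have squared distance $\Omega(1/n^2)$. Privacy bounds the trace of the kernel by $O(1)$. Symmetry among the records bounds its largest eigenvalue by $O(1/n)$. Its Frobenius norm is thus $O(n^{-1/2})$, and a kernel two-sample test succeeds with $n^2\cdot n^{-1/2}$ observations.

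This kernel depends on the unknown distributions, so we build a substitute from data. Two facts must survive the substitution. The signal does so because a telescoping sum of U-statistics concentrates. The norm bound does so by a leave-two-out argument, which needs $n^{3/2}$ observations.

**Identity testing.** We split off the top $D\approx n^{4/3}$ eigenfunctions $u$ of the expected kernel. Let $\tilde P$ be a distribution that is determined by $\mu=\mathbb E_Pu$ and has nearly the same mean of $u$. If $Q_{\tilde P}$ is close to $Q_P$, then $P$ is close to a known $D$-parameter family, which we can scan with $\tilde O(D)$ observations. Otherwise, $P$ and $\tilde P$ differ in the remaining directions, where a kernel test costs only $\tilde O(n^2/\sqrt D)$.

The obstacle is that the second test needs observations from $\tilde P$, and we do not have them. However, its rejection probability is essentially a polynomial in $\mu$. We show how to detect a large value of that polynomial using observations from $P$ alone.

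**Lower bounds.** Each record has a *hint*, which is weakly biased toward a secret $\theta$, and a second part with a stronger but concealed bias. The sampler rescales the hints to generate the second part. It benefits from needing only an unbiased estimate of $\theta$, which may be very noisy. For identity testing, a random sign conceals the bias. For closeness testing, we hide the biased string in a large table, at an address encoded under a key that the two distributions share. The sampler can encode addresses with far fewer observations than anyone needs to decode them.

### 1.3 Related work

After [RSSS21], private samplers were developed for Gaussian and product distributions [GHKM23, IKM25] and for generating many records [CN25, ZYE26]. Afzali et al. [AAB+26] obtain private samplers from nonprivate learners for arbitrary classes. We are not aware of earlier work comparing private sampling with testing for general classes. Private *testing* (e.g., [ASZ18, CKMUZ20]) concerns a different question, namely the cost of making the tester private.

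The closest general result is due to Bun et al. [BGH+23], who convert private algorithms to perfectly generalizing ones at near-quadratic cost, for sufficiently small $\delta$. Applied to a sampler, their conversion makes the output distribution on a typical dataset close to $Q_P$. This gives a learner, and hence both testers, with $\tilde O(n^2)$ observations. No route through learning can improve that exponent, since bounded-bias product distributions need $\Omega(d)$ observations to learn and $\tilde O(\sqrt d)$ to sample privately. The lower bounds for bounded-bias products in [RSSS21] and for Gaussians in [GHKM23] use reductions from private estimation.

We use several known ideas. The two-sample statistic is the maximum mean discrepancy [GBRSS12]. Our kernel is a truncated form of the information matrix of a channel used by Acharya, Canonne, and Tyagi [ACT20]. The scan uses Scheffé sets [DL01]. Turning a polynomial that is large under the alternative into a test has been studied in Gaussian models [LD26, HGB26]; the latter work also uses randomization to keep the polynomial away from zero.

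Lemma 3.4 is a rescaled version of the bounded-bias sampler of [RSSS21]. Classes in which one component reveals the parameters of another appear in [BKMS24]. The difficulty of detecting a symmetric two-component mixture is well known for Gaussians (e.g., [VA17]), and we use the standard second-moment method [IS03].

## 2 Definitions

Throughout, $\eta=10^{-3}$, and $C$ denotes a sufficiently large absolute constant that may change between occurrences. Norms of vectors and tensors are Euclidean.

### 2.1 Differential Privacy

We use post-processing, composition on disjoint parts of a dataset, and the following bound.

**Lemma 2.1 ([BS16]).** *For every $\delta\in(0,1)$, a composition of $p$ algorithms, each $(\varepsilon_0,0)$-DP, is $\big(p\varepsilon_0^2/2+\varepsilon_0\sqrt{2p\ln(1/\delta)},\,\delta\big)$-DP.*

### 2.2 Distributions

Let $\mathsf{Prod}(v)$ be the product distribution on $\{\pm1\}^p$ with mean $v\in[-1,1]^p$, and let $U$ denote the uniform distribution. We use $2d_{TV}^2\le \mathrm{KL}\le\chi^2$ and $\mathrm{KL}(\mathsf{Prod}(v)\|U)\le\|v\|^2$.

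Write $\langle P,P'\rangle_U=\sum_xP(x)P'(x)/U(x)$. For independent, identically distributed parameters $\theta,\theta'$,
$$1+\chi^2\big(\mathbb E_\theta P_\theta^{\otimes N}\,\big\|\,U^{\otimes N}\big)=\mathbb E\,\langle P_\theta,P_{\theta'}\rangle_U^N,\qquad \langle\mathsf{Prod}(v),\mathsf{Prod}(v')\rangle_U=\prod_j(1+v_jv_j')\le e^{\langle v,v'\rangle}.\tag{1}$$

### 2.3 Kernels

A *kernel* is a function $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where the *feature map* $\Phi$ is vector-valued. It is *$b$-bounded* if $k(x,x)\le b$ for all $x$. For a distribution $\rho$, let $\Sigma=\mathbb E_\rho\Phi\Phi^\top$ and define
$$\lambda_\rho(k)=\|\Sigma\|_{op}=\max_{\mathbb E_\rho h^2\le1}\|\mathbb E_\rho[h\Phi]\|^2,\qquad \|k\|_\rho^2=\|\Sigma\|_F^2=\mathop{\mathbb E}_{x,x'\sim\rho}k(x,x')^2.$$
Both $\lambda_\rho$ and $\|\cdot\|_\rho$ are convex in $k$. Every $b$-bounded kernel satisfies
$$\|k\|_\rho^2\le b\,\lambda_\rho(k).\tag{2}$$
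The *discrepancy* $\Delta_k(P,P')=\|\mathbb E_P\Phi-\mathbb E_{P'}\Phi\|^2$ is linear in $k$.

**Lemma 2.2 (Kernel test).** *Let $k$ be $b$-bounded and $s,t>0$. There is a test that draws $O(1+b/s+s/t)$ observations from each of $P$ and $P'$ and, with probability at least $1-\eta$,*

- *accepts if $P=P'$ and $\|k\|_P\le s$;*
- *rejects if $\Delta_k(P,P')\ge t$.*

The second guarantee assumes no bound on $\|k\|_P$. The proof is in Appendix B.

## 3 Properties of Samplers

In the proofs of Theorems 1.4 and 1.6, $\mathcal A$ is a sampler satisfying their hypotheses. Randomly permuting its input preserves privacy and accuracy, so we assume it is symmetric in its records. Sections 3.1 and 3.2 supply the tools for both testers. Section 3.3 supplies the sampler for both separations.

### 3.1 Private Channels to Kernels

**Definition 3.1.** A *private channel* consists of a finite family $(R_x)$ of distributions on $\mathcal U$ and a *base* distribution $\bar R$, such that $R_x(E)\le3\bar R(E)+\delta$ for all $x$ and $E$. Its kernel is
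$$k(x,x')=\mathop{\mathbb E}_{y\sim\bar R}\psi_y(x)\psi_y(x'),\qquad\text{where }\psi_y(x)=\min\Big\{\frac{R_x(y)}{\bar R(y)},3\Big\}-1.$$
We write $R_P=\mathbb E_{x\sim P}R_x$.

**Lemma 3.2.** *The kernel of a private channel has the following properties.*

1. *It is 4-bounded, and $R_{P'}(E)-R_P(E)\le\sqrt{\Delta_k(P,P')}+\delta$ for all $P,P',E$.*
2. *The value $k(x,x')$ is a 32-Lipschitz function of each of $R_x,R_{x'},\bar R$ in total variation distance.*
3. *Let $I_1,\dots,I_m$ be independent draws from $\rho$, or draws without replacement from a uniform $\rho$. Suppose $Y\sim\bar R$ and, for every $j$, the distribution of $Y$ given $I_j=x$ is $R_x$. If $\delta\le1/m$, then $\lambda_\rho(k)\le4/m$.*

*Proof.* We have $\psi_y\in[-1,2]$. Let $e_x(y)=(R_x(y)-3\bar R(y))_+$, so that $\sum_ye_x(y)\le\delta$. Then
$$R_x(E)=\mathop{\mathbb E}_{y\sim\bar R}\big[\mathbf 1_E(y)(1+\psi_y(x))\big]+\sum_{y\in E}e_x(y).$$
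Average over $P'$ and over $P$, subtract, and apply Cauchy–Schwarz. This proves Item 1.

For Item 2, write $k(x,x')=\sum_y\Gamma(R_x(y),R_{x'}(y),\bar R(y))$. Here $\Gamma(a,b,c)=c\,g(a/c)g(b/c)$, $g(s)=\min\{s,3\}-1$, and $\Gamma(a,b,0)=0$. The function $\Gamma$ is continuous and piecewise smooth. Since $|g|\le2$, $|g'|\le1$, and $|sg'(s)|\le3$, its partial derivatives are at most 16 in absolute value. Summing over $y$ gives the claim.

For Item 3, fix $h$ with $\mathbb E_\rho h^2\le1$ and let $r_y(x)=e_x(y)/\bar R(y)$. By Bayes' rule,
$$\mathbb E_\rho[h\psi_y]=\mathbb E\Big[\frac1m\sum_jh(I_j)-\mathbb E_\rho h\ \Big|\ Y=y\Big]-\mathbb E_\rho[hr_y].$$
The mean square of the first term over $y\sim\bar R$ is at most $\mathrm{Var}\big(\frac1m\sum_jh(I_j)\big)\le1/m$. Since $\mathbb E_\rho r_y\le1$, the square of the second term is at most $\mathbb E_\rho[h^2r_y]$, whose mean over $y$ is at most $\delta$. Hence $\lambda_\rho(k)\le(m^{-1/2}+\delta^{1/2})^2\le4/m$. ∎

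### 3.2 Concentration of Hybrid Sums

Let $\mathbf X,\mathbf X'$ be datasets of size $N$. For $0\le j<n$, a *$j$-hybrid* $z$ consists of $n-1-j$ records of $\mathbf X$ and $j$ records of $\mathbf X'$, chosen uniformly without replacement. We write $\mathbb E_j$ for expectation over this choice, with the datasets fixed. Set $N_0=\lceil Cn/\gamma^2\rceil$.

**Lemma 3.3.** *Let $F:\mathcal W^n\to[0,1]$ be symmetric, let $P,P'$ be distributions on a finite set $\mathcal W$, and let $N\ge N_0$. Draw $\mathbf X\sim P^{\otimes N}$ and $\mathbf X'\sim P'^{\otimes N}$, and set*
$$H=\sum_{j=0}^{n-1}\mathbb E_j\Big[\mathop{\mathbb E}_{x\sim P'}F(z,x)-\mathop{\mathbb E}_{x\sim P}F(z,x)\Big].$$
*With probability at least $1-\eta$, we have $H\ge\mathbb E_{P'^{\otimes n}}F-\mathbb E_{P^{\otimes n}}F-\gamma/8$.*

*Proof.* Write the $j$th summand as $V_j'-V_j$. For $0\le j\le n$, let $W_j$ be the average of $F$ over all choices of $n-j$ records of $\mathbf X$ and $j$ records of $\mathbf X'$. Then
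$$H=W_n-W_0+\sum_j(V_j'-W_{j+1})-\sum_j(V_j-W_j).$$

To bound $V_j-W_j$, condition on $\mathbf X'$ and put $m=n-j$. Averaging $F$ over the $j$ records from $\mathbf X'$ leaves a symmetric function of $m$ records. Let $f_r$ be its Hoeffding components (Appendix A), and let $A_r$ be the average of $f_r$ over all $r$-subsets of $\mathbf X$. The $A_r$ are orthogonal, and $\mathbb EA_r^2=\mathbb Ef_r^2/\binom Nr$. Moreover,
$$W_j=\sum_r\binom mrA_r,\qquad V_j=\sum_r\binom{m-1}rA_r.$$
Since $\binom mr-\binom{m-1}r=\frac rm\binom mr$ and $m/N\le1/4$,
$$\mathbb E(V_j-W_j)^2\le\sum_{r\ge1}\frac{r^2}{m^2}\Big(\frac mN\Big)^r\binom mr\mathbb Ef_r^2\le\frac1{mN}.$$

Symmetrically, $\mathbb E(V_j'-W_{j+1})^2\le1/((j+1)N)$. The same decomposition shows that $W_0$ and $W_n$ have variance at most $n/N$. By the triangle inequality, the $L^2$ distance between $H$ and $\mathbb EW_n-\mathbb EW_0$ is at most $6\sqrt{n/N}$. Chebyshev's inequality completes the proof. ∎

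### 3.3 Rescaling the Biases of a Product Distribution

**Lemma 3.4.** *Let $\Lambda\ge1$, $\varepsilon\in(0,1]$, and $\alpha,\delta\in(0,\frac12]$. There is an $(\varepsilon,\delta)$-DP algorithm on*
$$n=O\big(\Lambda\sqrt{p\log(1/\delta)}/\varepsilon+\Lambda^2\log(p\Lambda/\alpha)\big)$$
*records in $\{\pm1\}^p$ with the following property. If the records are drawn from $\mathsf{Prod}(v)$ and $\|\Lambda v\|_\infty\le1/4$, then its output distribution is within total variation distance $\alpha$ of $\mathsf{Prod}(\Lambda v)$.*

*Proof.* Let $\hat v$ be the empirical mean. Clip each $\Lambda\hat v_j$ to $[-\frac12,\frac12]$, and output independent signs with these means.

Each sign takes each value with probability at least $1/4$, and one record changes that probability by at most $\Lambda/n$. Each sign is therefore $(4\Lambda/n,0)$-DP, and Lemma 2.1 gives privacy.

The columns of the dataset are independent, so the output distribution is a product. Before clipping, $\Lambda\hat v_j$ has mean $\Lambda v_j$. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-n/(32\Lambda^2)}$, and it moves the value by at most $\Lambda$. The total variation error is thus at most $p\Lambda e^{-n/(32\Lambda^2)}\le\alpha$. ∎

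## 4 Closeness Testing

### 4.1 Upper Bound for Closeness Testing

In this section, we prove Theorem 1.4. Given datasets $\mathbf X,\mathbf X'$ and $0\le j<n$, define a channel as follows.

- For $x\in\mathcal U$, let $R_x^j$ be the distribution of $\mathcal A(z,x)$ for a random $j$-hybrid $z$.
- Let $\bar R^j$ be the distribution of $\mathcal A(z,x)$ when $x$ is a further random record, not used in $z$. It is taken from $\mathbf X$ if $j<n/2$, and from $\mathbf X'$ otherwise.

Since $e^\varepsilon\le3$, this is a private channel. Let $k_j$ be its kernel.

> **Algorithm 1: Closeness tester**
>
> 1. Set $N=N_0+\lceil n^{3/2}\rceil$. Draw $\mathbf X\sim P^{\otimes N}$ and $\mathbf X'\sim P'^{\otimes N}$.
> 2. Compute $k=\frac1n\sum_jk_j$.
> 3. On fresh observations, run the test of Lemma 2.2 for $k$, with $b=4$, $s=C/\sqrt n$, and $t=\gamma^2/(16n^2)$.

**Lemma 4.1.** *If $P=P'$, then $\mathbb E\|k_j\|_P^2=O(1/n)$ for every $j$.*

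*Proof.* Suppose $j<n/2$ and let $m=n-j$. (Otherwise, exchange the roles of the datasets and take $m=j+1$.) In either case $m>n/2$. Condition on $\mathbf X'$, and extend $\mathbf X$ by two fresh records $X_{N+1},X_{N+2}$.

Draw $I_1,\dots,I_m$ from $[N+2]$ without replacement. Let $Y$ be the output of $\mathcal A$ on the records with these indices, together with $j$ random records of $\mathbf X'$. With the records fixed, let $\bar R^+$ be the distribution of $Y$, and let $R_i^+$ be its distribution given $I_1=i$.

A random $m$-subset can be turned into a random $m$-subset containing $i$ by replacing at most one element. Hence we have defined a private channel on $[N+2]$. By Lemma 3.2(3) and (2), its kernel $k^+$ has mean square at most $16/m$ over all pairs of indices. The records are exchangeable, so
$$\mathbb E\,k^+(N+1,N+2)^2\le32/m.$$

The distribution $R^j_{X_{N+1}}$ arises from $R^+_{N+1}$ by conditioning on index $N+2$ not being drawn. These distributions are therefore within distance $n/N$. The same holds with the two indices exchanged. Similarly, $d_{TV}(\bar R^j,\bar R^+)\le2n/N$. By Lemma 3.2(2),
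$$\big|k_j(X_{N+1},X_{N+2})-k^+(N+1,N+2)\big|\le128n/N.$$
It follows that $\mathbb E\|k_j\|_P^2=\mathbb E\,k_j(X_{N+1},X_{N+2})^2=O(1/n+n^2/N^2)=O(1/n)$. ∎

*Proof of Theorem 1.4.* Algorithm 1 uses $O(n^{3/2}/\gamma^2)$ observations. If $P=P'$, then Lemma 4.1, convexity, and Markov's inequality give $\|k\|_P\le s$ with probability at least $1-\eta$. The algorithm accepts with probability at least $1-2\eta$.

Now let $P,P'\in\mathcal C$ be at distance at least $\gamma$. By accuracy, some set $E$ has $Q_{P'}(E)-Q_P(E)\ge3\gamma/4$. Apply Lemma 3.3 to $F(\cdot)=\Pr[\mathcal A(\cdot)\in E]$, and then Lemma 3.2(1). With probability at least $1-\eta$,
$$\frac\gamma2\le\sum_j\big(R^j_{P'}(E)-R^j_P(E)\big)\le\sum_j\sqrt{\Delta_{k_j}(P,P')}+n\delta\le n\sqrt{\Delta_k(P,P')}+\frac\gamma{16}.$$
In that event $\Delta_k(P,P')\ge t$. The algorithm rejects with probability at least $1-2\eta$. ∎

### 4.2 Lower Bound for Closeness Testing

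In this section, we prove Theorem 1.5. Set
$$a=4/d,\qquad b=4/\sqrt d,\qquad c=d^{-0.85},\qquad K=\lceil d^{1.8}\rceil,\qquad\ell=\lceil7\ln d\rceil.$$

**Definition 4.2.** Let $\theta\in\{\pm1\}^d\cup\{0\}$, and let $\xi=(\xi_1,\dots,\xi_\ell)$ with $\xi_i\in\{\pm1\}^K$. To draw a record from $P_{\theta,\xi}$, choose a uniform hidden *address* $g\in\{\pm1\}^\ell$. Then output the following strings, independently given $g$:

1. a *hint* from $\mathsf{Prod}(a\theta)$;
2. a *key string* from $\mathsf{Prod}(c\xi_i)$ for each $i\in[\ell]$;
3. an *address string* from $\mathsf{Prod}(cg_i\xi_i)$ for each $i\in[\ell]$;
4. a *table* with one row in $\{\pm1\}^d$ for every address. Row $g$ is drawn from $\mathsf{Prod}(b\theta)$, and the other rows are uniform.

Our class consists of all $P_{\theta,\xi}$. The main step is to show that the tables look uniform to anyone who does not know $\xi$.

**Lemma 4.3.** *Fix $\theta$ and $N\le d^{3/2}$. Choose $\xi$ uniformly, and draw $N$ records from each of $P_{\theta,\xi}$ and $P_{0,\xi}$. Replacing all tables with independent uniform tables changes the joint distribution of the records by $o(1)$ in total variation distance.*

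*Proof.* Only the first $N$ tables are affected. We apply the chain rule for KL divergence, revealing these tables last. By convexity, the term for record $r$ can only grow if we also reveal the addresses of all other records. Given those addresses, the earlier tables carry no further information.

Let $\pi$ be the resulting posterior distribution of the address $g$ of record $r$. Under $U$, the likelihood ratios of distinct rows are independent, with mean 1 and variance at most $(1+b^2)^d-1\le e^{16}$. The $\chi^2$-divergence of table $r$ from uniform is therefore at most $e^{16}\sum_g\pi(g)^2$.

The information about $g_i$ consists of $T=4N-1$ strings from $\mathsf{Prod}(c\xi_i)$ and one string from $\mathsf{Prod}(cg_i\xi_i)$. These data are independent across $i$. Writing $\beta_i$ for the posterior mean of $g_i$, we get
$$\mathbb E\sum_g\pi(g)^2=\prod_{i=1}^\ell\frac{1+\mathbb E\beta_i^2}2.$$

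Given the $T$ strings, $\xi_i$ has a product distribution $\mathsf{Prod}(\omega)$. The mutual information between one coordinate of $\xi_i$ and these strings is at most $Tc^2$. Pinsker's inequality then gives $\mathbb E\|\omega\|^2\le2KTc^2$. Given also $g_i$, the last string has distribution $\mathsf{Prod}(cg_i\omega)$. Hence
$$\mathbb E\beta_i^2\le\mathbb E|\beta_i|=\mathbb E\,d_{TV}\big(\mathsf{Prod}(c\omega),\mathsf{Prod}(-c\omega)\big)\le\sqrt2\,c\,\mathbb E\|\omega\|\le2c^2\sqrt{KT}=O(d^{-0.05}).$$
For large $d$, this is at most $1/2$. The total KL divergence is thus at most $Ne^{16}(3/4)^\ell\le Ne^{16}d^{-2}=o(1)$. ∎

*Proof of Theorem 1.5.* The sampler splits its dataset into four parts and applies Lemma 3.4 to each, with error $\alpha/4$. From the hints in the first two parts, it generates strings from $\mathsf{Prod}(a\theta)$ and $\mathsf{Prod}(b\theta)$, using $\Lambda=1$ and $\Lambda=\sqrt d$. From the key strings in the other two parts, it generates two independent draws from $\mathsf{Prod}(c\xi)$, using $\Lambda=1$ and $p=\ell K\le d^2$. It then chooses a uniform $g$, multiplies the blocks of one of these draws by the signs $g_i$, and assembles a record. This proves Item 1.

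Next, we show that $d_{TV}(P_{\theta,\xi},P_{0,\xi})\ge1/2$ for $\theta\ne0$. Decode $g_i$ as the sign of the inner product of $\xi_i$ with the $i$th address string. By Hoeffding's inequality, decoding fails with probability at most $\ell e^{-c^2K/2}=o(1)$. Consider the event that the decoded row has inner product at least $2\sqrt d$ with $\theta$. Its probability is at most $e^{-2}$ under $P_{0,\xi}$, and at least $1-e^{-2}-o(1)$ under $P_{\theta,\xi}$. The difference exceeds $1/2$.

Finally, choose $\theta\in\{\pm1\}^d$ and $\xi$ uniformly, and let $N\le d^{3/2}/100$. A closeness tester must distinguish the pair $(P_{\theta,\xi},P_{0,\xi})$ from the pair $(P_{0,\xi},P_{0,\xi})$ with advantage $1/3$. By Lemma 4.3, we may make all tables uniform at a cost of $o(1)$. The two experiments then differ only in the first $N$ hints, which are independent of everything else. By (1) and Appendix A, their $\chi^2$-divergence is at most
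$$\mathbb E\,e^{Na^2\langle\theta,\theta'\rangle}-1\le e^{128N^2/d^3}-1<0.02.$$
The advantage is at most $0.1+o(1)$, which proves Item 2. ∎

## 5 Identity Testing

### 5.1 Upper Bound for Identity Testing

In this section, we prove Theorem 1.6. We write $\mathbb E_0$ for expectation under $P_0$, and set
$$B=\lceil n^{1/3}\rceil,\qquad D=nB,\qquad L=\ln(en),\qquad t=\frac{\gamma^2}{4096\,n^2L}.$$

#### 5.1.1 A Kernel from a Small Batch

Since $P_0$ is known, we can build a kernel with small eigenvalues from only $O(N_0)$ observations.

**Lemma 5.1.** *To each pair of datasets $\mathbf X,\mathbf X'$ of size $N_0$, one can assign a kernel $\kappa$ with the following properties.*

1. *The kernel is 9-bounded, its features have mean zero under $P_0$, and $\lambda_{P_0}(\kappa)\le4/n$.*
2. *Let $\mathbf X\sim P^{\otimes N_0}$, $\mathbf X'\sim P'^{\otimes N_0}$, and $\tilde P=(P_0+P')/2$. If $d_{TV}(Q_P,Q_{\tilde P})\ge\gamma/4$, then $\Delta_\kappa(P,\tilde P)\ge8t$ with probability at least $1-\eta$.*

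*Proof.* Draw a $j$-hybrid, and replace each of its records from $\mathbf X'$ with the symbol $\star$, independently with probability $1/2$. Call the result $z$. In this proof, $\mathbb E_j$ includes these replacements. Let $m(z)$ be one plus the number of stars.

Let $R_x^z$ be the distribution of $\mathcal A(z,x)$ when every star is filled with a fresh draw from $P_0$. With base $R^z_{P_0}$, this is a private channel. Lemma 3.2(3) applies to the $m(z)$ records drawn from $P_0$. Subtract from the features their means under $P_0$, and call the resulting kernel $k_z$. Centering preserves discrepancies and cannot increase $\lambda_{P_0}$. Thus $k_z$ is 9-bounded and $\lambda_{P_0}(k_z)\le4/m(z)$. Item 1 follows for
$$\kappa=\frac1{n^2}\sum_{j=0}^{n-1}\mathbb E_j\big[m(z)\,k_z\big].$$

For Item 2, choose $E$ with $Q_{\tilde P}(E)-Q_P(E)\ge\gamma/4$. Apply Lemma 3.3 on $\mathcal W=\mathcal U\times\{0,1\}$, marking the records that come from $P'$. Let $F$ be the probability that $\mathcal A$ outputs an element of $E$ after each marked record is independently replaced, with probability $1/2$, by a draw from $P_0$. With probability at least $1-\eta$,
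$$\frac\gamma8\le\sum_j\mathbb E_j\big[R^z_{\tilde P}(E)-R^z_P(E)\big]\le\sum_j\mathbb E_j\sqrt{\Delta_{k_z}(P,\tilde P)}+\frac\gamma{16}.$$
Since $m(z)-1\sim\mathsf{Bin}(j,\frac12)$, we have $\sum_j\mathbb E_j[1/m(z)]\le\sum_j2/(j+1)\le2L$. Cauchy–Schwarz now gives $(\gamma/16)^2\le2Ln^2\Delta_\kappa(P,\tilde P)$, as required. ∎

#### 5.1.2 Removing the Top Eigenfunctions

Let $\bar\kappa$ be the expectation of $\kappa$ when both datasets are drawn from $P_0$, and let $\bar\Phi$ be a feature map for it. Let $(\lambda_i,e_i)$ be orthonormal eigenpairs of $\mathbb E_0\bar\Phi\bar\Phi^\top$. Define $u(x)$ to have a coordinate $\langle\bar\Phi(x),e_i\rangle/\sqrt{\lambda_i}$ for each $i$ with $\lambda_i\ge9/D$. Since $\bar\kappa$ is 9-bounded, $u$ has at most $D$ coordinates (possibly none), and
$$\mathbb E_0u=0,\qquad\mathbb E_0uu^\top=I,\qquad\|u(x)\|^2\le D\ \text{ for all }x\in\mathcal U.\tag{3}$$
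The map $u$ does not depend on the data.

**Lemma 5.2.** *There is a test $\mathcal T$ that takes $N=O(n^{4/3}L/\gamma^2)$ observations from each of $P$ and $P'$ and has the following properties. Let $\tilde P=(P_0+P')/2$.*

1. *If $P=P'=P_0$, it rejects with probability at most $2\eta$.*
2. *If $d_{TV}(Q_P,Q_{\tilde P})\ge\gamma/4$ and $\|\mathbb E_Pu-\mathbb E_{\tilde P}u\|\le\sqrt t/2$, it rejects with probability at least $1-3\eta$.*

*Proof.* For a kernel $k$ with feature map $\Phi$, let $G=\mathbb E_0\Phi u^\top$, and let $k^\perp$ be the kernel with feature map $\Phi-Gu$. The map $k\mapsto k^\perp$ is linear. It replaces the second-moment matrix $\Sigma$ under $P_0$ with $\Sigma-GG^\top\succeq0$. Hence $\|k^\perp\|_{P_0}\le\|k\|_{P_0}$ and $\|G\|_{op}^2\le\lambda_{P_0}(k)$.

Apply Lemma 5.1 to $B$ independent pairs of datasets, and let $k$ be the average of the resulting kernels. Then $\|G\|_{op}^2\le4/n$. By (3), $k^\perp$ is $b$-bounded for $b=18+8B$. The test $\mathcal T$ runs Lemma 2.2 for $k^\perp$ on fresh observations, with $s=\sqrt{117/(\eta D)}$ and threshold $t$. The total number of observations from each distribution is
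$$BN_0+O\Big(B\sqrt D+\frac1{t\sqrt D}\Big)=O(n^{4/3}L/\gamma^2).$$

Suppose $P=P'=P_0$. Then $k^\perp$ is an average of $B$ independent kernels with mean $\bar\kappa^\perp$. Each has squared norm at most $36/n$, by (2). The eigenvalues of $\bar\kappa^\perp$ are below $9/D$ and sum to at most 9. Therefore
$$\mathbb E\|k^\perp\|_{P_0}^2\le\frac{81}D+\frac{36}{nB}=\frac{117}D.$$
Markov's inequality and Lemma 2.2 give Item 1.

Under the hypotheses of Item 2, with probability at least $1-2\eta$, at least half of the $B$ kernels have discrepancy at least $8t$. In that event,
$$\sqrt{\Delta_{k^\perp}(P,\tilde P)}\ge\sqrt{\Delta_k(P,\tilde P)}-\|G\|_{op}\|\mathbb E_Pu-\mathbb E_{\tilde P}u\|\ge2\sqrt t-\sqrt t.$$
The kernel test is run on the pair $(P,\tilde P)$, with observations from $\tilde P$ simulated using $P'$ and $P_0$. Item 2 thus follows from Lemma 2.2. ∎

#### 5.1.3 Testing with a Distribution We Cannot Sample

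We would like to run $\mathcal T$ with $P'$ equal to the signed measure
$$S_\mu(x)=P_0(x)\big(1+2\langle\mu,u(x)\rangle\big),\qquad\mu=\mathbb E_Pu,$$
because $u$ has mean exactly $\mu$ under $(P_0+S_\mu)/2$. The next lemma removes the need for observations from $S_\mu$. For $f:\mathcal U^N\to[0,1]$, define the polynomial
$$p_f(\mu)=\sum_{\mathbf x\in\mathcal U^N}f(\mathbf x)\,S_\mu^{\otimes N}(\mathbf x).$$

**Lemma 5.3.** *For every $f:\mathcal U^N\to[0,1]$, there is a test that draws $O(N)$ observations from $P$ and, with probability at least $1-\eta$,*

- *accepts if $P=P_0$;*
- *rejects if $\mathbb E_Puu^\top\preceq4I$ and $p_f(\mathbb E_Pu)-p_f(0)\ge1/4$.*

*Proof.* Expanding the product gives $p_f(\mu)-p_f(0)=\sum_{r=1}^N\langle T_r,\mu^{\otimes r}\rangle$, where
$$T_r=2^r\sum_{|J|=r}\ \mathop{\mathbb E}_{\mathbf x\sim P_0^{\otimes N}}\Big[f(\mathbf x)\bigotimes_{i\in J}u(x_i)\Big].$$
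By (3), the coordinates of the tensors $\bigotimes_{i\in J}u(x_i)$, over all $J\subseteq[N]$, are orthonormal functions. Bessel's inequality and Cauchy–Schwarz give
$$\|T_r\|^2\le4^r\binom Nr\le(4eN/r)^r.$$

Draw $C_1N$ observations, for a large integer constant $C_1$. For each $r\in[N]$, form $r$ disjoint blocks of $m=\lfloor C_1N/r\rfloor\ge C_1N/(2r)$ observations. Let $w_j$ be the mean of $u$ on block $j$, plus independent Gaussian noise $\mathcal N(0,I/m)$. Set $\vartheta=\eta^2/2048$. Reject if, for some $r$,
$$|\langle T_r,w_1\otimes\dots\otimes w_r\rangle|>\vartheta^r.$$

If $P=P_0$, the $r$th statistic has second moment $\|T_r\|^2(2/m)^r\le(16e/C_1)^r$. The test rejects with probability at most $\sum_{r\ge1}\big(16e/(C_1\vartheta^2)\big)^r\le\eta$.

Now assume the second condition, and let $\mu=\mathbb E_Pu$. Some $r$ has $|\langle T_r,\mu^{\otimes r}\rangle|\ge2^{-r}/4\ge8^{-r}$. For this $r$, let
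$$Y_j=\langle T_r,w_1\otimes\dots\otimes w_j\otimes\mu^{\otimes(r-j)}\rangle.$$
Condition on $w_1,\dots,w_{j-1}$, with $Y_{j-1}\ne0$. Then $Y_j/Y_{j-1}=\langle v,w_j\rangle$ for a fixed vector $v$ with $\langle v,\mu\rangle=1$. Put $\sigma=\|v\|/\sqrt m>0$. The ratio equals $1+\zeta+\sigma Z$, where $Z$ is a standard Gaussian independent of $\zeta$, and $\mathbb E\zeta^2\le4\sigma^2$. In particular, $Y_j\neq 0$ almost surely.

Let $\varphi$ be the standard Gaussian density. On $[-\frac12,\frac12]$, the density of the ratio is at most
$$\frac{\varphi(0)}\sigma\Pr\Big[|\zeta|>\frac14\Big]+\frac1\sigma\varphi\Big(\frac1{4\sigma}\Big)\le8\varphi(0)+4\max_xx\varphi(x)<5.$$
So the conditional expectation of $|Y_j/Y_{j-1}|^{-1/2}$ is at most $\sqrt2+5\int_{-1/2}^{1/2}|x|^{-1/2}dx<16$. Iterating gives $\mathbb E|Y_r|^{-1/2}\le(16\sqrt8)^r$. By Markov's inequality,
$$\Pr\big[|Y_r|\le\vartheta^r\big]\le\big(16\sqrt{8\vartheta}\big)^r\le\eta.\qquad∎$$

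#### 5.1.4 Proof of the Upper Bound

It remains to handle the negative part of $S_\mu$, and the case in which $Q_P$ is determined by $\mu$ up to small error. Let $N$ be as in Lemma 5.2, and set
$$\tau=\min\Big\{\frac{\sqrt t}{4D^{3/2}},\ \frac1{20DN}\Big\}.$$
Call $\mu$ *admissible* if $\|\mu\|\le\sqrt D$ and $P_0\big(|\langle\mu,u\rangle|>\frac12\big)\le\tau$.

For admissible $\mu$, the measure $S_\mu$ has total mass 1, and its negative part has mass at most $2D\tau$. Let $P'_\mu$ be its normalized positive part, and let $\tilde P_\mu=(P_0+P'_\mu)/2$. By (3), for admissible $\mu$ and $\nu$,
$$\|P'_\mu-S_\mu\|_1\le4D\tau,\qquad\|\mathbb E_{\tilde P_\mu}u-\mu\|\le\frac{\sqrt t}2,\qquad\|\tilde P_\mu-\tilde P_\nu\|_1\le\|\mu-\nu\|+\frac\gamma{32n}.\tag{4}$$

Let $\mathcal M$ be a maximal $\gamma/(32n)$-separated set of admissible vectors. A volume bound gives $|\mathcal M|\le(1+64n\sqrt D/\gamma)^D$. For $\nu\in\mathcal M$, let $E_\nu=\{y:Q_{\tilde P_\nu}(y)>P_0(y)\}$.

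> **Algorithm 2: Identity tester**
>
> Draw $N_1=\lceil CD\ln(n/\gamma)/\gamma^2\rceil$ observations. Let $\hat P$ be their empirical distribution, and let $\hat\mu=\mathbb E_{\hat P}u$.
>
> 1. Reject if $\|\mathbb E_{\hat P}uu^\top\|_{op}>2$.
> 2. Reject if $P_0\big(|\langle\hat\mu,u\rangle|>\frac14\big)>\tau/2$.
> 3. Reject if $\hat P(E_\nu)>P_0(E_\nu)+\gamma/8$ for some $\nu\in\mathcal M$.
> 4. Draw a fresh $\mathbf X\sim P^{\otimes N}$, and define $f(\mathbf x')=\Pr[\mathcal T\text{ rejects }(\mathbf X,\mathbf x')]$. Reject if $p_f(0)>1/4$.
> 5. Run the test of Lemma 5.3 for $f$ on fresh observations, and return its answer.

*Proof of Theorem 1.6.* The algorithm uses $N_1+O(N)=O(n^{4/3}\log(n/\gamma)/\gamma^2)$ observations.

Suppose $P=P_0$. Step 1 rejects with probability at most $\eta$, by the matrix Chernoff bound.

For each $x$, the quantity $\langle\hat\mu,u(x)\rangle$ is an average of independent centered variables whose magnitudes and variances are at most $D$. Since $\log(1/\tau)=O(\log(n/\gamma))$, Bernstein's inequality shows that its magnitude exceeds $1/4$ with probability at most $\eta\tau/2$. By Markov's inequality, Step 2 rejects with probability at most $\eta$.

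Step 3 rejects with probability at most $\eta$, by Hoeffding's inequality and a union bound. Lemma 5.2 gives $\mathbb E\,p_f(0)\le2\eta$, so Step 4 rejects with probability at most $8\eta$. Step 5 rejects with probability at most $\eta$. The total is less than $1/3$.

Now suppose $P\in\mathcal C$ and $d_{TV}(P,P_0)\ge\gamma$. Let $\mu=\mathbb E_Pu$, and note that $\|\mu\|\le\sqrt D$. Consider the first of the following cases that applies.

*Case 1: some unit vector $v$ has $\mathbb E_P\langle v,u\rangle^2>4$.* The variable $\langle v,u\rangle^2$ lies in $[0,D]$. By Chebyshev's inequality, its empirical mean is at least half its expectation with probability at least $1-\eta$. Then Step 1 rejects.

*Case 2: $\mu$ is not admissible.* The set $\{x:|\langle\mu,u(x)\rangle|>\frac12\}$ has $P_0$-mass greater than $\tau$. Since $\mathbb E_Puu^\top\preceq4I$, every $x$ satisfies
$$\Pr\Big[|\langle\hat\mu-\mu,u(x)\rangle|>\frac14\Big]\le\frac{64D}{N_1}\le\frac\eta2.$$
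With probability at least $1-\eta$, this deviation occurs on at most half the mass of that set. Then Step 2 rejects.

*Case 3: $d_{TV}(Q_P,Q_{\tilde P_\mu})<\gamma/4$.* Choose $\nu\in\mathcal M$ within $\gamma/(32n)$ of $\mu$. By (4),
$$d_{TV}(Q_{\tilde P_\mu},Q_{\tilde P_\nu})\le n\,d_{TV}(\tilde P_\mu,\tilde P_\nu)\le\gamma/32.$$
By accuracy, $d_{TV}(P,Q_{\tilde P_\nu})\le\frac\gamma8+\frac\gamma4+\frac\gamma{32}=\frac{13\gamma}{32}$. Hence
$$P(E_\nu)-P_0(E_\nu)\ge d_{TV}(Q_{\tilde P_\nu},P_0)-\frac{13\gamma}{32}\ge\gamma-\frac{13\gamma}{16}=\frac{3\gamma}{16}.$$
Step 3 rejects with probability at least $1-\eta$.

*Case 4: none of the above.* By (4), Lemma 5.2(2) applies to $(P,P'_\mu)$. So, with probability at least $1-12\eta$ over $\mathbf X$, the mean of $f$ under $(P'_\mu)^{\otimes N}$ is at least $3/4$. Also,
$$\big\|S_\mu^{\otimes N}-(P'_\mu)^{\otimes N}\big\|_1\le(1+4D\tau)^N-1\le\frac14.$$
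In that event $p_f(\mu)\ge1/2$. Either Step 4 rejects, or $p_f(\mu)-p_f(0)\ge1/4$ and Step 5 rejects with probability at least $1-\eta$.

In every case, the algorithm rejects with probability at least $1-13\eta>2/3$. ∎

### 5.2 Lower Bound for Identity Testing

*Proof of Theorem 1.7.* Set $a=4d^{-3/4}$ and $b=4d^{-1/2}\le1/4$. Our class consists of the distributions
$$P_\theta=\mathsf{Prod}(a\theta)\otimes\Big(\tfrac12\mathsf{Prod}(b\theta)+\tfrac12\mathsf{Prod}(-b\theta)\Big),\qquad\theta\in\{\pm1\}^d\cup\{0\}.$$
The choice $\theta=0$ gives the uniform distribution.

The sampler reads only the first $d$ coordinates of each record. It applies Lemma 3.4, with error $\alpha/2$, to the two halves of its dataset, using $\Lambda=1$ and $\Lambda=d^{1/4}$. It multiplies the second output by a uniform sign and concatenates the two strings. This proves Item 1.

Fix $\theta\ne0$, and let $y$ denote the last $d$ coordinates of a record. By Hoeffding's inequality, the event $|\langle\theta,y\rangle|\ge2\sqrt d$ has probability at most $2e^{-2}$ under $U$, and at least $1-e^{-2}$ under $P_\theta$. Hence $d_{TV}(P_\theta,U)>1/2$.

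Choose $\theta,\theta'\in\{\pm1\}^d$ uniformly and independently, and let $S=\langle\theta,\theta'\rangle$. By (1),
$$\langle P_\theta,P_{\theta'}\rangle_U\le e^{a^2S}\cosh(b^2S)\le\exp\big(a^2S+b^4S^2/2\big).$$
Let $N=cd$ with $c\le10^{-4}$. By Cauchy–Schwarz and Appendix A,
$$1+\chi^2\big(\mathbb E_\theta P_\theta^{\otimes N}\,\big\|\,U^{\otimes N}\big)\le\mathbb E\exp\Big(\frac{16cS}{\sqrt d}+\frac{128cS^2}d\Big)\le\frac{e^{256c^2}}{(1-512c)^{1/4}}<1.02.$$
So no test with $N$ observations has advantage more than $0.1$, whereas an identity tester has advantage at least $1/3$. This proves Item 2. ∎

## References

- [AAB+26] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
- [ACT20] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.
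- [ASZ18] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS 2018.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC 2023.
- [BKMS24] M. Bun, G. Kamath, A. Mouzakis, V. Singhal. Not all learnable distribution classes are privately learnable. arXiv:2402.00267.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [Can20] C. Canonne. A survey on distribution testing: Your data is big. But is it blue? *Theory of Computing Graduate Surveys*, 2020.
- [CDKS17] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. COLT 2017; arXiv:1612.03156.
- [CKMUZ20] C. Canonne, G. Kamath, A. McMillan, J. Ullman, L. Zakynthinou. Private identity testing for high-dimensional distributions. NeurIPS 2020.
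- [CN25] A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512.
- [DKMMN06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT 2006.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [GBRSS12] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
- [GHKM23] B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. On differentially private sampling from Gaussian and product distributions. NeurIPS 2023.
- [HGB26] Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
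- [IKM25] V. Iverson, G. Kamath, A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. arXiv:2503.01766.
- [IS03] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [LD26] Low-degree upper bounds in statistical testing. arXiv:2612.43765.
- [RSSS21] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021; arXiv:2211.08193.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [VA17] N. Verzelen, E. Arias-Castro. Detection and feature selection in sparse mixture models. *Ann. Statist.*, 2017.
- [ZYE26] R. Zare Moayedi, M. H. Yassaee, J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146.

## Appendix

### A Inequalities Used in the Proofs

**Hoeffding decomposition and U-statistics [Hoe48].** A symmetric function $f$ of $m$ i.i.d. variables can be written as $\sum_{J\subseteq[m]}f_{|J|}(x_J)$. Each $f_r$ is symmetric and has mean zero in each of its arguments, and $\sum_r\binom mr\mathbb Ef_r^2=\mathbb Ef^2$.

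For symmetric $h$ and i.i.d. $W_1,\dots,W_N$ with $N\ge2$, the average of $h(W_i,W_j)$ over $i<j$ has variance at most
$$\frac4N\,\mathbb E\big(\mathbb E[h(W_1,W_2)\mid W_1]\big)^2+\frac4{N^2}\,\mathbb E\,h(W_1,W_2)^2.\tag{5}$$

**Hoeffding and Bernstein.** An average of $N$ independent variables in $[-1,1]$ exceeds its mean by $x$ or more with probability at most $e^{-Nx^2/2}$. For centered variables with magnitudes and variances at most $D$, the bound is $\exp\big(-Nx^2/(2D+2Dx/3)\big)$.

**Matrix Chernoff [Tro12].** If $u_1,\dots,u_N$ are i.i.d. vectors of dimension at most $D$, with $\mathbb Eu_iu_i^\top=I$ and $\|u_i\|^2\le D$, then
$$\Pr\Big[\big\|\tfrac1N\textstyle\sum_iu_iu_i^\top\big\|_{op}\ge2\Big]\le D(e/4)^{N/D}.$$

**Sums of signs.** If $S$ is a sum of $d$ independent uniform signs, then $\mathbb Ee^{xS}\le e^{x^2d/2}$ for all $x$, and $\mathbb Ee^{xS^2/d}\le(1-2x)^{-1/2}$ for $0\le x<1/2$.

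### B Proof of Lemma 2.2

Let $N=\lceil C(1+b/s+s/t)\rceil$ and $\rho=(P+P')/2$. Write $\Sigma=\mathbb E_\rho\Phi\Phi^\top$, $\sigma=\|k\|_\rho$, and $\Delta=\Delta_k(P,P')$. For $i\in[N]$, draw independent $Z_i\sim\rho$, $X_i\sim P$, and $X_i'\sim P'$, and let $W_i=\Phi(X_i)-\Phi(X_i')$.

Let $T_1$ and $T_2$ be the averages over $i<j$ of $k(Z_i,Z_j)^2$ and $\langle W_i,W_j\rangle$, respectively. Then $\mathbb ET_1=\sigma^2$ and $\mathbb ET_2=\Delta$. The test rejects if $T_1>2s^2/\eta$ or $T_2>t/2$.

For every $x$, we have $\mathbb E_{x'\sim\rho}k(x,x')^2=\Phi(x)^\top\Sigma\Phi(x)\le b\sigma$. Also $|k|\le b$ and $\mathbb EW_iW_i^\top\preceq4\Sigma$. By (5),
$$\mathrm{Var}\,T_1\le\frac{4b\sigma^3}N+\frac{4b^2\sigma^2}{N^2},\qquad\mathrm{Var}\,T_2\le\frac{16\sigma\Delta}N+\frac{64\sigma^2}{N^2}.$$

Suppose $P=P'$ and $\sigma\le s$. Markov's inequality for $T_1$ and Chebyshev's inequality for $T_2$ bound the rejection probability by $\eta/2+\eta/2$.

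Now suppose $\Delta\ge t$. If $\sigma^2>4s^2/\eta$, then $b/(N\sigma)\le1/C$. Chebyshev's inequality gives $T_1\ge\sigma^2/2>2s^2/\eta$ with probability at least $1-\eta$. Otherwise $\sigma/(N\Delta)\le2/(C\sqrt\eta)$, and Chebyshev's inequality gives $T_2>\Delta/2\ge t/2$ with probability at least $1-\eta$. ∎
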